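# Dynamic Pricing with Limited Supply and Buyers Who Wait

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller has $k$ identical items and faces $n$ agents who arrive one by one, with values drawn independently from an unknown distribution on $[0,1]$. Babaioff, Dughmi, Kleinberg and Slivkins showed that posted prices can come within $\tilde O(k^{2/3})$ of the best fixed price, provided that each agent must buy on arrival or leave. We remove this assumption. Our agents know the seller's algorithm, watch a public price, and choose when to buy. Each has a private deadline and a private discount factor, and may be willing to wait through the whole season at no cost. The seller sees only the number of sales.

We show that the optimal regret rates are unchanged if deadlines are independent of values. One detail-free pricing strategy has regret $\tilde O(k^{2/3})$ against the best fixed price, for every demand distribution and in every equilibrium. With other parameters it comes within $\tilde O(\sqrt k)$ of Myerson's optimal auction, for every regular distribution. Neither bound depends on the agents' patience. If deadlines may be correlated with values, learning is strictly harder: the optimal rate is $\tilde\Theta(k^{3/4})$.

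The main tool is a randomized sequence of posted prices, which we call a *sieve*. It counts the agents whose values exceed a given threshold, whatever their discount factors, even when none of them is willing to pay the threshold price.

## 1 Introduction

Consider a festival that sells $k$ passes online and does not know what they are worth to its audience. A learning algorithm would try a high price for a while, then a lower one, and compare. But once customers understand this, they wait out the high price. The algorithm concludes that the high price does not sell, and it settles on the low one, just as the customers expected.

The standard theory of pricing with unknown demand [KL03, BZ09, BDKS15, BKS18] rules this out. Babaioff et al. [BDKS15] explicitly assume that an agent meets the seller once, at a time outside her control. A seller who knows the demand does not need this assumption, because nobody gains by waiting at a fixed price. A seller who learns must vary the price. The known regret bounds that allow waiting deteriorate with the agents' patience, and become vacuous when patience is comparable to the horizon [FKLMZ16, KLM17].

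We ask whether a seller can learn from agents of unlimited patience using only anonymous posted prices, and at what cost.

**Our model.** There are $n$ rounds and $k\le n$ items. Agent $i$ arrives in round $i$ and wants one item. She has a value $v_i\in[0,1]$, a discount factor $\delta_i\in(0,1]$ and a deadline $d_i\in\{i,\dots,n\}$. She is *present* from round $i$ until she buys or round $d_i$ ends. Buying in round $t$ at price $p_t$ gives her utility
$$\delta_i^{\,t-i}(v_i-p_t).$$
Not buying gives her $0$.

In each round the seller posts one price, and may limit the number of items on offer by a *quota*. Offering nothing is treated as price $\infty$. Each present agent whose value is at least the price decides whether to order. If there are too many orders, a uniformly random subset is filled. The public history consists of prices, quotas, numbers of sales, and the seller's past coin tosses. The seller commits to a *pricing strategy* that depends only on this history. The strategy is *detail-free* if it uses nothing about the market except $n$ and $k$.

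Given the *demand distribution* $F$, the values are independent samples from $F$. Discount factors and deadlines may depend on the values in any way. Each agent knows her own type, the public history, and an arbitrary private signal about $F$ and the other types. We allow $F$ to be drawn from a prior known to the agents; a fixed $F$ is a special case. The agents play an arbitrary Bayes–Nash equilibrium.

We say that deadlines are *independent* if the values remain IID from $F$ after conditioning on all deadlines. An example is an adversary who fixes the deadlines before the values are drawn. The model of [BDKS15] is the case $d_i=i$.

We keep the two benchmarks of [BDKS15]. The *fixed-price benchmark* is the expected revenue of the best fixed price for $F$. The *offline benchmark* is the expected revenue of Myerson's auction [Mye81] for $F$. *Regret* is the expected difference between the fixed-price benchmark and the seller's revenue. Throughout, $\tilde O$ hides powers of $\log n$.

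**High-level discussion.** An agent who expects the price to return to a low level will pay only a small premium to buy now. However, a small premium, weighed against a small risk of losing the item, is enough to reveal her value. Using scarcity to separate buyers is a classical idea; see, e.g., Liu and van Ryzin [LvR08]. The obstacle here is that an impatient agent with a low value also pays the premium. The seller cannot tell value from impatience, and the discount factors may be spread over many orders of magnitude.

The sieve handles these orders of magnitude one at a time. At level $j$ it first sells to the agents who are too impatient to be screened at that level, and does not count them. It then announces a risk of about $8^{-j}$ that sales will pause for a time proportional to $8^j$, and counts those who buy. Consecutive levels overlap: a high-value agent who would leave uncounted at one level has already been counted at the previous one. Every level has about the same expected cost.

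Each sieve ends with a sale at a *floor* price, and the floor only rises. Limited supply adds two difficulties. A floor that is slightly too low can exhaust the stock. Also, agents who merely fear a stock-out buy early, which corrupts the measurements that are meant to prevent one.

**Contributions.** Our main result is that strategic timing does not change the optimal rate.

**Theorem 1.1.** *There is a detail-free pricing strategy with regret $\tilde O(k^{2/3})$ in every equilibrium, for every demand distribution, arbitrary discount factors, and independent deadlines.*

For regular distributions the rate improves, with no distribution-dependent constant and no restriction on $k/n$.

**Theorem 1.2.** *There is a detail-free pricing strategy whose expected revenue is at least the offline benchmark minus $\tilde O(\sqrt k)$ in every equilibrium, for every regular demand distribution, arbitrary discount factors, and independent deadlines.*

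Both exponents are optimal even for agents who cannot wait. Without the assumption on deadlines, learning is still possible, at a different optimal rate.

**Theorem 1.3.** *There is a detail-free pricing strategy with regret $\tilde O(k^{3/4})$ in every equilibrium, for every demand distribution and arbitrary discount factors and deadlines. Conversely, for every large even $k=n$ there is an instance on which every pricing strategy has regret $\Omega(k^{3/4})$ in every equilibrium.*

Our strategies use finitely many prices and coin outcomes. In particular, equilibria exist whenever types and signals take finitely many values.

## 2 Related Work

**Dynamic pricing.** For agents who cannot wait, the $2/3$ exponent is due to Kleinberg and Leighton [KL03] with unlimited supply and to [BDKS15] with limited supply. Bandits with knapsacks [BKS18] attain it against the stronger benchmark of the best dynamic policy. Near-square-root regret is known for smooth demand with $k=\Theta(n)$ [WDY14], and for regular demand with unlimited supply [SW23]. We borrow the idea of scoring a price by its total revenue from [BDKS15], successive elimination from [EMM06], and a concavity lemma from [SW23].

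**Buyers who wait.** The closest regret bounds are those of Feldman et al. [FKLMZ16] and Koren, Livni and Mansour [KLM17]. With unlimited supply and patience at most $\tau$, the latter obtain regret $\tilde O(\tau^{1/3}n^{2/3})$. Their values are adversarial and their prices are announced $\tau$ rounds ahead, so neither model contains the other.

Birge, Chen and Keskin [BCK] study markdown policies that learn a model of forward-looking demand. Gershkov, Moldovanu and Strack [GMS18] treat strategic customers with an unknown arrival process. Mashiah, Attias and Mansour [MAM22] learn selling strategies for buyers of bounded patience. Wu et al. [WJSW24] study price experiments with forward-looking buyers. When demand is known, static prices are near-optimal under broad conditions [CFT19].

**Other work.** Online auctions with strategic arrivals and departures [HKP04] collect bids and achieve constant-factor guarantees. Against a single buyer who returns in every round, sublinear regret requires that she discount the future [ARS13]; see also [HLNW22]. Our agents buy only once, and we need no such requirement.

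## 3 Preliminaries

Let $q=k/n$. Write $S(p)=\Pr[v\ge p]$, $S^+(p)=\Pr[v>p]$ and $R(p)=pS(p)$. Let
$$\nu(p)=p\min(k,nS(p)),\qquad \nu^+(p)=p\min(k,nS^+(p)),\qquad \nu^*=\max_p\nu(p).$$
We call $F$ *regular* if it has a density and $s\mapsto sS^{-1}(s)$ is concave.

Let $\Lambda$ be an odd integer of size $C\log^2 n$, for a large constant $C$. We assume that $k$ exceeds a sufficiently large constant and a sufficiently large fixed power of $\log n$. Otherwise our upper bounds are trivial.

**Benchmarks comparison.** The fixed-price benchmark is at most $\nu^*$, by Jensen's inequality. For regular $F$ the offline benchmark is also at most $\nu^*$ ([Yan11]; [BDKS15, Appendix A]). We therefore compare our revenue with $\nu^*$.

**Claim 3.1.** *If $F$ is regular, then $\nu$ has a maximizer $p^*$ such that $\nu$ is concave on $[0,p^*]$.*

*Proof.* Singla and Wang [SW23, Section 2.1] show that there is a price $p_{\rm r}$ such that $R$ is concave and nondecreasing on $[0,p_{\rm r}]$ and nonincreasing afterwards. If $S(p_{\rm r})\le q$, take $p^*=p_{\rm r}$ and use $\nu(p)=\min(kp,nR(p))$. Otherwise take the largest $p^*$ with $S(p^*)=q$. Then $\nu$ is linear up to $p^*$ and nonincreasing afterwards. ∎

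**Typical values.** Call the values *typical* if
$$\big|\,\#\{i\in A:v_i\ge p\}-|A|S(p)\,\big|\le \alpha|A|S(p)+2\Lambda/\alpha \tag{1}$$
for every interval $A$ of rounds, every $p$, and every $\alpha\in(0,1]$, and likewise for strict inequality and $S^+$. With independent deadlines, we also require this for the sets $\{i\in T:d_i\le t\}$ and $\{i\in T:d_i\ge t\}$, for all intervals $T$ and all $t$.

**Claim 3.2.** *The values are typical with probability $1-n^{O(1)}e^{-\Omega(\Lambda)}$.*

*Proof.* Condition on $F$, and on the deadlines if they are independent. Generate the values monotonically from independent uniform variables. Each count is then the number of these variables below some threshold $s$. For fixed $A$ and $s$, Bernstein's inequality bounds the deviation by $\sqrt{\Lambda|A|s}+\Lambda\le\alpha|A|s+\frac54\Lambda/\alpha$, except with probability $2e^{-\Omega(\Lambda)}$. Take a union bound over $A$ and $s\in\{0,\frac1n,\dots,1\}$. Rounding any other $s$ up or down changes the mean by at most one. ∎

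**Equilibrium behavior.** We regard an agent's private coins as part of her signal. All statements about her actions hold almost surely. When discussing a decision, we discount utilities to the round of that decision.

**Claim 3.3.** *Suppose an item is on offer at price $p$ to a present agent with value $v\ge p$. Suppose that skipping the round gives her less than $v-p$, in expectation over the seller's future coins, whatever the other agents do and even if she is never rationed later. Then she orders.*

*Proof.* Implement rationing by fresh random priorities in each round. An unsuccessful order then changes nothing. If she does not order, let her deviate by ordering and, on failure, continuing as before. The order succeeds with positive probability, and conditional on success she strictly gains. ∎

## 4 The main technical result: measuring demand when agents can wait

### 4.1 The sieve

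The seller maintains a *floor* $f\ge0$ and a *slack* $g\ge n^{-9}$, neither of which ever decreases. To *quit* is to stop selling forever. In a *clearing round* the seller posts $f$, and afterwards quits with probability $1/k$.

A *test* has a price $p$, a tolerance $\gamma$ and a length parameter $L$. The strategy in Section 5 meets the following conditions on every history.

- **(C1)** Each test starts in round 1 or right after a clearing round, and ends before round $n$.
- **(C2)** After a clearing round with floor $f$ and slack $g$, no price below $f-g$ is ever posted.
- **(C3)** Each test has $p-f\ge 8k^2g$ and $1/n\le\gamma\le 1/2$.

Set
$$J=\lceil\log_8k\rceil,\qquad D=\frac{p-f}{1-\gamma},\qquad \rho=\frac{\gamma}{8J},\qquad \ell=\Big\lceil\frac{32}{\rho}\ln\frac4\gamma\Big\rceil .$$
For $1\le j\le J$, let $y_j=8^{-j}$ and $\eta_j=\frac{y_j-y_{j+1}}{1-y_{j+1}}$, where $y_{J+1}=0$. Then $\frac78y_j\le\eta_j\le y_j$, and for every $x$,
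$$(1-\eta_j)(x-y_{j+1})=x-y_j+\eta_j(1-x). \tag{2}$$

> **Mechanism 1: Test$(p,\gamma,L)$.** No quotas are used.
>
> 1. *Block.* Draw $L'$ uniformly from $\{L+1,\dots,2L\}$. Post $p$ for $L'$ rounds.
> 2. *Sieve.* For $j=1,\dots,J$:
>    - *Drain round $j$.* Post $f+y_jD$. Then, with probability $\rho$, go to step 3.
>    - *Count round $j$.* Post $f+y_jD$ again. Then, with probability $\eta_j$, do the following. If $j<J$, pause sales for $8^j\ell$ rounds and go to step 3. If $j=J$, quit.
> 3. Hold a clearing round.
>
> An agent is *counted* if she buys in the block or in a count round. Return the number of counted agents divided by $L'$.

Each coin is tossed only when it is needed, and is then public. The analysis also allows the seller to quit instead of pausing.

### 4.2 Analysis of the sieve

We use four definitions.

- A round is *safe* if the stock at its start exceeds the number of present agents with value at least $f$.
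- An agent is *calm* in a round if, given her information, the round is safe with probability at least $1-\theta$, where $\theta=n^{-12}$.
- A test is *complete* if all $J$ count rounds take place.
- An agent is *ordinary* if she arrives in the block, but not in its last $\ell$ rounds, and her deadline is not among the $2J$ rounds following the block.

**Lemma 4.1 (Sieve lemma).** *Suppose that a test is complete, all rounds up to its end are safe, and all present agents are calm during the test. Then, whatever the discount factors:*

*(a) no agent who arrived before the test is counted;*

*(b) every ordinary agent with $v\ge p+4\gamma(p-f)$ is counted;*

*(c) no ordinary agent with $v<p$ is counted.*

*Proof.* In a safe round of a test, and in a safe clearing round, all orders are filled.

**Clearing rounds.** By (C2), an agent with $v\ge f$ who skips a clearing round gets at most $(1-\frac1k)(v-f+g)$. This is less than $v-f$ if $v>f+kg$. By Claim 3.3, all such agents order.

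By (C1), and because $f$ and $g$ never decrease, all agents left over from before the test have $v\le f+kg$. By (C3), $kg<y_JD$. These agents cannot afford any price in the block or the sieve. This proves (a).

**Upper bounds on the value of waiting.** Fix an ordinary agent. If her deadline is in the block, she buys there if $v>p$ and cannot buy if $v<p$. So assume that her deadline is after the sieve.

Measure money in units of $D$ above $f$. Her value becomes $x=(v-f)/D$, the block price becomes $1-\gamma$, and the sieve prices become $y_j$. We need only consider $x\ge y_J$. For such an agent, reaching the clearing round is worth at most $x$.

Let $\pi_i=\delta^{8^i\ell}x$ for $0\le i<J$, and $\pi_J=0$. Define $U_{J+1}=x$ and
$$V_i=\max\big\{x-y_i,\ \delta[(1-\eta_i)U_{i+1}+\eta_i\pi_i]\big\},\qquad U_i=\max\big\{x-y_i,\ \delta[(1-\rho)V_i+\rho x]\big\}.$$
Prices within a test do not depend on sales, and rationing and deadlines only remove options. Hence the second term in $V_i$ bounds the value of skipping count round $i$, in the sense of Claim 3.3. The second term in $U_i$ does the same for drain round $i$. Since $x\le V_i+y_i$,
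$$(1-\rho)V_i+\rho x\le V_i+\rho y_i,\qquad\text{and so}\qquad U_i\le V_i+\rho y_i. \tag{3}$$

**Lower bounds on the value of waiting.** Ordering at level $j$ is worth at most $x-y_j$, since a failed order means that the stock is gone. The agent could instead wait one round and order then, if sales are open. If the current round is safe, that order would be filled, because only one more agent arrives.

She is calm, so the risk of a stock-out reduces the undiscounted value of this plan by at most $\theta x$. By (C3), $\theta x\le n^{-3}\le\rho y_J/2$. Equilibrium and (2) now give two implications:
$$\text{she orders in drain round } j\ \Longrightarrow\ x-y_j\ge\delta\,(x-y_j+\rho y_j/2), \tag{4}$$
$$\text{she orders in count round } j\ \Longrightarrow\ x-y_j\ge\delta\,(x-y_j+\eta_j(1-x)-\rho y_j/2). \tag{5}$$

**Proof of (b).** Here $x\ge(1-\gamma)(1+4\gamma)\ge1+\gamma$. We first show:

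(∗) *If $j\ge1$ and $\pi_i\le x-1-\gamma/2$ for all $i\ge j$, then she orders in count round $j$ if she is present.*

Use downward induction on $i$, with the hypothesis $U_{i+1}\le x-y_{i+1}+\rho y_{i+1}$. This holds for $i=J$. By (2), skipping count round $i$ is worth at most
$$x-y_i+\eta_i(1-x)+\rho y_{i+1}+\eta_i(x-1-\gamma/2)\;=\;x-y_i+\rho y_{i+1}-\eta_i\gamma/2\;<\;x-y_i .$$
So she orders, and $V_i=x-y_i$. By (3) the induction continues, which proves (∗).

Since $\pi_J=0$, (∗) shows that she buys no later than count round $J$. It remains to rule out a purchase in a drain round.

Suppose she orders in drain round $j$. By (4), $\delta\le1-\rho y_j/(2x)$. Hence
$$\delta^{8^{j-1}\ell}\le e^{-\lambda/x},\qquad\text{where }\lambda=\rho\ell/16\ge2\ln(4/\gamma).$$
The function $x(1-e^{-\lambda/x})$ increases in $x$. At $x=1+\gamma$ it is at least $(1+\gamma)(1-\gamma/4)\ge1+\gamma/2$. Therefore $\pi_i\le x-1-\gamma/2$ for all $i\ge j-1$.

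If $j\ge2$, then by (∗) she would have bought in count round $j-1$. If $j=1$, consider the round of her arrival. Waiting past the block is worth at most $\pi_0<x-1$. Buying later in the block is worse than buying at once, because $\delta<1$. So she would have bought on arrival. Both cases are contradictions.

**Proof of (c).** Here $x<1-\gamma$, so she cannot buy in the block. Suppose she orders in count round $j$. Put
$$u=x-y_j\ge0,\qquad w=\eta_j(1-x)\ge\tfrac78\gamma y_j .$$
Then $\rho y_j\le w/7$, and (5) gives
$$u\ge\delta(u+0.9w). \tag{6}$$
By (2), $u+w\le1$, so $\delta\le1-0.9w$. For every $i\ge j$ it follows that $\pi_i\le e^{-0.7\gamma\ell}\le\gamma/4\le(1-x)/4$.

Let $\xi_i=U_i-(x-y_i)\ge0$, so that $\xi_{J+1}=0$. For $i\ge j$, drop the factor $\delta$ and use (2), (3) and $\rho\le(1-x)/8$:
$$\xi_i\le\xi_{i+1}+\tfrac54\eta_i(1-x)+\rho y_i\le\xi_{i+1}+\tfrac{11}8y_i(1-x).$$
Summing over $i>j$ gives $\xi_{j+1}\le\frac{11}{56}y_j(1-x)\le w/4$. By (6), skipping count round $j$ is worth at most
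$$\delta(u+w)+\xi_{j+1}+\eta_j\pi_j\le u+0.1w+\tfrac14w+\tfrac14w .$$
Thus $V_j\le u+0.6w$. By (3) and (6), skipping drain round $j$ is worth at most
$$\delta(u+0.6w+w/7)<\delta(u+0.9w)\le u .$$
She would therefore have bought in drain round $j$, a contradiction. ∎

### 4.3 From counts to estimates

For $\gamma\le\alpha\le1$ and $0<s\le1$, the procedure Estimate$(p,\gamma,\alpha,s)$ runs Test$(p,\gamma,L)$ a total of $\Lambda$ times, with $L=\lceil4\Lambda/(\gamma\alpha s)\rceil$. It returns the median output $\hat S$. We call the estimate *accurate* if
$$(1-\alpha)\,S\big(p+4\gamma(p-f)\big)-\alpha s\;\le\;\hat S\;\le\;(1+\alpha)\,S(p)+\alpha s. \tag{7}$$

Note that $\ell\le\Lambda/\gamma$. Apart from pauses, an estimate takes $O(\Lambda^2/(\gamma\alpha s))$ rounds. The expected pause in one test is at most $\sum_j\eta_j8^j\ell\le J\ell=\tilde O(1/\gamma)$ rounds.

Call a test *lucky* if it is complete and at most $32J$ agents from its block have deadlines in the following $2J$ rounds.

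**Lemma 4.2.** *Conditional on the past and on all types, the probability that an estimate is returned without a majority of lucky tests is at most $e^{-\Lambda/18}$. If a majority are lucky, the values are typical, and the safety and calmness hypotheses of Lemma 4.1 hold, then the estimate is accurate.*

*Proof.* At most $2L$ agents can arrive in the block. Over the choice of $L'$, each of their deadlines falls in the following $2J$ rounds with probability at most $2J/L$. By Markov's inequality, more than $32J$ do so with probability at most $1/8$. A test is incomplete with probability at most $J\rho+\sum_j\eta_j\le\frac1{16}+\frac17$. So each test is lucky with conditional probability at least $2/3$, and the Azuma–Hoeffding inequality gives the first statement.

In a lucky test, at most $\ell+34J\le2\ell$ arrivals in the block and the sieve are not ordinary. By Lemma 4.1 and (1), its output satisfies (7) with $(2\Lambda/\alpha+2\ell)/L\le\alpha s$ as the additive error. If a majority of the outputs satisfy (7), so does their median. ∎

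## 5 The upper bounds in Theorems 1.1–1.3

### 5.1 Our pricing strategy

The strategy has parameters $\epsilon=2^{-m}$ and $\beta\in\{0,\frac1{32}\}$. We use $\beta=\frac1{32}$ only for regular distributions. Write $\epsilon_h=2^{-h}$.

Define offsets $o_0=0$ and $o_{j+1}=o_j+\max(1,\lfloor\beta o_j\rfloor)$. Let $N$ be the number of offsets up to $1/\epsilon$. Then $N=O(1/\epsilon)$ if $\beta=0$, and $N=O(\log\frac1\epsilon)$ otherwise. For a large constant $C_0$, we require
$$C_0\,mN\Lambda^2\le\epsilon^2k. \tag{8}$$

Stage 1 raises the floor until demand at the floor is $O(q)$. Demand may drop abruptly on the way, so the seller also keeps a *fallback* price $a$, just below the floor, at which she could sell out. Stage 2 raises an *anchor* $c$ toward the optimal price. Stage 3 sells at the anchor.

> **Mechanism 2.** Start with $a=f=0$ and $g=n^{-9}$. If a pause would take the total pause time above $k/500$, quit instead.
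>
> **Stage 1.** For each epoch $e=1,\dots,e^*=\lceil3\log_k(n/k)\rceil$, let $s_e=\max(q,k^{-e/3})$ and do the following.
> 1. Set $b\leftarrow2$.
> 2. While $b-f>16k^2g$, compute $\hat S=$ Estimate$(\frac{f+b}2,\frac18,\frac12,s_e)$. If $\hat S\ge7s_e$, set both $a$ and $f$ to $f+\frac14(b-f)$. Otherwise set $b\leftarrow f+\frac34(b-f)$.
> 3. Set $f\leftarrow b$ and $g\leftarrow k^3g$.
>
> **Stage 2.** Set $c\leftarrow a$. For each phase $r=1,\dots,m$ do the following.
> 1. Let $\mathcal P$ consist of $c$ and all prices $c+o_j\epsilon\le1$.
> 2. For each pass $h=1,\dots,r$:
>    - Give each $p\in\mathcal P\setminus\{a\}$ the index $I(p)=p\min(k,n\hat S)$, where $\hat S=$ Estimate$(p+\epsilon/h,\ \epsilon/8,\ \epsilon_h,\ q)$. If $a\in\mathcal P$, let $I(a)=ak$.
>    - Delete from $\mathcal P$ every price whose index is more than $8\epsilon_hk$ below the largest index.
> 3. Set $c\leftarrow\min\mathcal P$. If $c>a$, set $f\leftarrow c$.
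> 4. If $c>a$ for the first time, and $t$ rounds have passed, hold a *catch-up sale*: post $a$ for $t$ rounds with a total quota of $\lfloor2qt\rfloor$. Then hold a clearing round.
>
> **Stage 3.** Post $c$ in all remaining rounds.

The catch-up sale recovers the sales that were withheld while the fallback was still a candidate. It is the only place where a quota is used. The shifts $\epsilon/h$ protect against agents who are exactly indifferent.

**Lemma 5.1.** *Assume (8), and assume that $\beta=0$ or $F$ is regular. In every equilibrium, the expected difference between $\nu^*$ and the revenue of Mechanism 2 is*

*(a) $\tilde O(\epsilon k+N/\epsilon)$ with independent deadlines;*

*(b) $\tilde O(\epsilon k+N/\epsilon^2)$ with arbitrary deadlines.*

Take the smallest $\epsilon$ allowed by (8). With $\beta=0$ this is $\tilde\Theta(k^{-1/3})$, and part (a) gives Theorem 1.1. With $\beta=\frac1{32}$ it is $\tilde\Theta(k^{-1/2})$, and part (a) gives Theorem 1.2. Part (b), with $\beta=0$ and $\epsilon=\Theta(k^{-1/4})$, gives the upper bound in Theorem 1.3.

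### 5.2 Analysis of the pricing strategy

**Time and the standing conditions.** Each iteration in Stage 1 shrinks $b-f$ by a factor $3/4$. So epoch $e$ has $O(\log n)$ estimates and, apart from pauses, takes $\tilde O(1/s_e)$ rounds. Apart from pauses, pass $h$ of any phase takes
$$O\big(N\Lambda^2/(\epsilon\,\epsilon_h\,q)\big)\text{ rounds.} \tag{9}$$
By (8), all tests together take at most $n/500$ rounds, plus at most $k/500$ rounds of pauses. The catch-up sale at most doubles this. Hence Stages 1 and 2 end by round $n/100$, and (C1) holds.

Until the anchor first exceeds $a$, we have $f-a\le g$ in every test, and no later price is below $a$. After the catch-up sale no price is below the floor. This gives (C2).

In Stage 1, (C3) follows from the loop condition. In Stage 2, $g=n^{-9}k^{3e^*}\le k^{-6}$, and every test price exceeds the floor by at least $\epsilon/m\ge1/k$. So (C3) holds there too.

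There are $\tilde O(N)$ tests. Let $P$ be the total length of the pauses drawn. Then $\mathbb E[P]=\tilde O(N/\epsilon)$. The quitting lotteries have probability at most $2/k$ per test, and the cap on pauses is reached with probability at most $500\,\mathbb E[P]/k$. Since $\nu^*\le k$, quitting costs $\tilde O(N/\epsilon)$ in expectation.

**High-probability events.** Regard Stage 2 as epoch $e^*+1$. Put $s_0=1$, and note that $s_{e^*}=q$. Let $G_e$ be the event that the values are typical and all estimates returned in epochs $1,\dots,e$ are accurate.

**Claim 5.2.** *Let $0\le e\le e^*$. On $G_e$, epoch $e+1$ starts with*
$$S(f)\le15s_e,\qquad\text{and}\qquad a=0\ \text{ or }\ S^+(a)\ge4s_e. \tag{10}$$
*Moreover, all rounds up to the end of epoch $e+1$ are safe.*

*Proof.* For $e=0$, (10) is trivial. Consider an accurate estimate at price $p$ in epoch $e\ge1$. If $\hat S\ge7s_e$, then (7) gives $S(p)\ge4s_e$, and the new $a$ is below $p$. Otherwise (7) gives $S(b)\le15s_e$ for the new $b$. Since $S(2)=0$ and $s_e\le s_{e-1}$, (10) follows by induction.

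Call an agent *eligible* if her value is at least the floor at her arrival. Before Stage 3, and outside the catch-up sale, only eligible agents can buy. Every present agent whose value is at least the current floor is also eligible.

Apply (1) with $\alpha=1$ to each epoch up to $e+1$. Consecutive values $s_e$ differ by a factor of at most $k^{1/3}$. So the number of eligible arrivals is at most
$$\tilde O(k^{1/3})+2\min(P,\tfrac k{500})\ \text{ in Stage 1},\qquad 30q|T|+2\Lambda\ \text{ in any interval }T\text{ of Stage 2}. \tag{11}$$
Stage 2 has at most $n/100$ rounds, and the catch-up sale uses at most $k/100$ items. The total is below $k/2$, so every round is safe. ∎

Accuracy implies safety. However, accuracy in the next epoch needs the agents to *believe* in safety. We control this by induction over the epochs.

**Claim 5.3.** $\Pr[G_{e^*+1}]\ge1-1/n$.

*Proof.* Let $\phi_e=1-\Pr[G_e]$, and fix an agent and a round $t$. Whether $t$ belongs to epoch $e$ is public. By Claim 5.2, the probability that it does and is unsafe is at most $\phi_{e-1}$. By Markov's inequality, the probability that it does and the agent is present but not calm is at most $\phi_{e-1}/\theta$. A union bound and Lemma 4.2 give
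$$\phi_e\le(1+n^2/\theta)\,\phi_{e-1}+ne^{-\Lambda/18}.$$
There are $O(\log n)$ epochs. With Claim 3.2 we get $\phi_{e^*+1}\le n^{O(\log n)}e^{-\Omega(\Lambda)}$. This is at most $1/n$ when the constant in $\Lambda$ is large enough. ∎

From now on, assume that $G_{e^*+1}$ holds and that the seller does not quit.

**Single-phase analysis.** Call a price $p$ *$\Delta$-good* if $\nu^+(p)\ge\nu^*-\Delta k$. Such a price satisfies both
$$p\ge\nu^*/k-\Delta\qquad\text{and}\qquad pS^+(p)\ge\nu^*/n-\Delta q. \tag{12}$$

**Claim 5.4.** *The anchor after phase $r$ is $16\epsilon_r$-good. During pass $h$ of any phase, the anchor and all block prices are $32\epsilon_h$-good.*

*Proof.* Fix a maximizer $p^*$ of $\nu$, taken from Claim 3.1 if $\beta>0$. By (10), $\nu^+(a)=ak$, so $a\le p^*$. Call $p$ *admissible* if $p=a$ or $p+2\epsilon\le p^*$. We show by induction that the anchor after phase $r$ is admissible and $16\epsilon_r$-good. This is trivial for $r=0$.

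In pass $h$ of phase $r$, (7) gives, for every candidate $p\ne a$,
$$p\min(k,nS(p+2\epsilon))-2\epsilon_hk\;\le\; I(p)\;\le\; p\min(k,nS(p+\epsilon/h))+2\epsilon_hk. \tag{13}$$
In particular, all indices are at most $\nu^*+2\epsilon_hk$.

Let $p^\circ$ be the largest admissible candidate at the start of the phase, and let $\tilde p=\min(p^\circ+3\epsilon,p^*)$. The next grid point after $p^\circ$ is inadmissible or exceeds $1$. By the spacing of the offsets,
$$p^*-\tilde p\le\beta(p^\circ-c)\le\beta(p^*-c).$$
If $\beta=0$, then $\tilde p=p^*$. Otherwise, concavity and the induction hypothesis give
$$\nu^*-\nu(\tilde p)\le\beta(\nu^*-\nu(c))\le\epsilon_rk .$$
In both cases $p^\circ\min(k,nS(\tilde p))\ge\nu^*-4\epsilon_rk$.

If $p^\circ\ne a$, then $\tilde p\ge p^\circ+2\epsilon$, and (13) gives $I(p^\circ)\ge\nu^*-6\epsilon_hk$. If $p^\circ=a$, the same bound follows from $I(a)=ak$. Thus $p^\circ$ survives every pass, and the new anchor is admissible.

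Every survivor $p$ of pass $h$ has index at least $\nu^*-14\epsilon_hk$. If $p=a$, it is $14\epsilon_h$-good. Otherwise, (13) shows that both $p$ and $p+\epsilon/(h+1)$ are $16\epsilon_h$-good. This completes the induction and covers the block prices in passes $h\ge2$. For $h=1$ there is nothing to prove. Finally, the anchor during phase $r$ is $32\epsilon_r$-good, and $\epsilon_r\le\epsilon_h$. ∎

**Analyzing the total revenue: arbitrary deadlines.** Suppose Stage 2 ends in round $t_2$. By (9), $qt_2=\tilde O(N/\epsilon^2)+O(P)$. By (11), the number of items sold by then is
$$k_2=\tilde O(k^{1/3})+O(qt_2+P).$$
In Stage 3, every agent with $v>c$ orders by her deadline unless the stock is gone. By (1), this stage sells at least
$$\min\big(k-k_2,\ (1-\epsilon)(n-t_2)S^+(c)-2\Lambda/\epsilon\big)$$
items. Its revenue is therefore at least $\nu^+(c)-k_2-qt_2-\epsilon k-2\Lambda/\epsilon$. The final anchor is $16\epsilon$-good, and $k^{1/3}\le\epsilon k$ by (8). Taking expectations proves Lemma 5.1(b).

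**Analyzing the total revenue: independent deadlines.** Give each round $t$ after Stage 1 a weight $\Delta_t$. The weight is $32\epsilon_h$ in pass $h$, $32\epsilon_r$ in a catch-up sale after phase $r$ and its clearing round, and $16\epsilon$ in Stage 3. Let
$$W=\epsilon k+N/\epsilon+P .$$
By (9), a catch-up sale after phase $r$ lasts $\tilde O(N/(\epsilon\epsilon_rq))+O(P)$ rounds. Using (9) again for the passes,
$$q\sum_t\Delta_t=\tilde O(W). \tag{14}$$

*Case 1: all $k$ items are sold.* We bound the total amount by which the prices paid fall short of $\nu^*/k$. By (12) and Claim 5.4, sales in Stage 3 fall short by at most $16\epsilon k$ in total. By (14) and the quota, the catch-up sale falls short by $\tilde O(W)$.

All other buyers are eligible. Those who arrived in Stage 1 number $\tilde O(W)$ by (11), and each falls short by at most one. A buyer who arrived in round $i$ of Stage 2 pays at least the anchor of that round, so she falls short by at most $\Delta_i$. Apply (11) to each pass and to the catch-up interval, and then use (14). The total shortfall is $\tilde O(W)$, so the revenue is at least $\nu^*-\tilde O(W)$.

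*Case 2: some item is unsold.* Suppose first that the final anchor is $a$. If $a>0$, then by (10) and (1) more than $k$ agents with $v>a$ arrive in Stage 3, and the stock would be exhausted. So $a=0$, and Claim 5.4 gives $\nu^*\le16\epsilon k$.

Otherwise there is a catch-up sale, say in rounds $t+1,\dots,2t$ after phase $r$. All later prices exceed $a$. Hence either the quota is exhausted, or every agent with $v>a$ who arrives in the sale buys. By (10), (1) with $\alpha=\frac12$, and (12), the sale earns at least
$$a(2qt-4\Lambda)\ \ge\ \frac{2t}{n}\,\nu^*-\tilde O(W). \tag{15}$$

Consider a later test. Its floor equals the anchor, and no lower price is ever posted again. Because of the quitting lottery, every present agent with $v>f$ buys in its clearing round. Form two sets from the arrivals in its block.

- The first set holds those whose deadline is in the block. Each of them pays the block price if her value exceeds it.
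- The second set holds those whose deadline is at or after the clearing round. Each of them pays at least $f$ if her value exceeds $f$.

The arrivals in Stage 3 form one more set, with price $c$.

Each of these $\tilde O(N)$ sets $A$ comes with a $\Delta$-good price, where $\Delta$ is the weight of its rounds. Deadlines are independent, so (1) applies to $A$. By (1) with $\alpha=\epsilon$, and by (12), the agents in $A$ pay at least
$$|A|\big(\nu^*/n-(\Delta+\epsilon)q\big)-2\Lambda/\epsilon. \tag{16}$$

Let $M$ be the number of arrivals after round $2t$ that belong to no set. Summing (15) and (16), and using (14), the revenue is at least $\nu^*-M-\tilde O(W)$.

To bound $M$, let $Y$ be the number of rounds that a test's coins prescribe after its block. Then $\mathbb E[Y]=\tilde O(1/\epsilon)$, and $Y$ is independent of the block length. At most $Y$ agents arrive in these rounds. As in Lemma 4.2, an expected number of at most $2Y$ block arrivals have deadlines in them. Summing over tests gives $\mathbb E[M]=\tilde O(N/\epsilon)$.

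Taking expectations in both cases proves Lemma 5.1(a). ∎

## 6 Lower Bounds

Our model contains the case $d_i=i$. So the exponent in Theorem 1.1 is optimal by [KL03, BDKS15]. The exponent in Theorem 1.2 is optimal by the $\Omega(\sqrt n)$ bound for regular distributions with $k=n$ ([PSTW23]; see [SW23, Section 1.1]).

We now prove the lower bound in Theorem 1.3. The distributions hide a small bump in a flat revenue curve, as in [KL03]. The new feature is that the agents with the highest values are the patient ones. This makes every round at a high price costly, as long as the seller is likely to return to a low price.

**The instance.** Let $k=n$. Let $K=\lceil C_1n^{1/4}\rceil$ for a large constant $C_1$, and let $\epsilon=1/(64K)$. Put $u_j=\frac34+8\epsilon j$ for $0\le j\le K$, so that $u_K=\frac78$. The distribution $F_0$ is supported on $\{0,\frac12,u_0,\dots,u_K,1\}$, with
$$S(\tfrac12)=\tfrac12+2\epsilon,\qquad S(u)=\tfrac1{4u}\quad\text{for }u\in\{u_0,\dots,u_K,1\}.$$
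For $1\le z<K$, obtain $F_z$ by moving the atom at $u_{z-1}$ to $u_z$. This atom has mass at most $4\epsilon$.

Let $R_z$ be the revenue function of $F_z$, and let $R_z^*$ be its maximum. Then $R_0^*=\frac14+\epsilon$, and $R_z^*\ge\frac14+2\epsilon$ for $z\ne0$. So prices above $\frac12$ lose at least $\epsilon$ per round under $F_0$. Prices at most $\frac12$ lose at least $\epsilon$ per round under every other $F_z$.

Take $z=0$ with probability $0.995$, and otherwise take $z$ uniform in $\{1,\dots,K-1\}$. Nobody discounts. Agents with value $1$ have deadline $n$, and all others have $d_i=i$. Signals consist only of private coins.

Fix a pricing strategy and an equilibrium. Let $H_t$ be the public history up to and including the offer in round $t$. Implement rationing by random priorities. Let $\bar p_t=p_t$ if $p_t\le1$ and an order by agent $t$ in round $t$ would be filled. Otherwise let $\bar p_t=1$. Call round $t$ *cheap* if $\bar p_t\le\frac12$.

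Imagine an extra agent, with no effect on the market, who orders in every round $t>n/2$ with $p_t\le\frac12$. Let $\mathcal A$ be the event that none of her orders would be filled, and let $M_t=\Pr[\mathcal A\mid H_t]$.

**Claim 6.1.** *The regret is at least*
$$\mathbb E\sum_t\big(R_z^*-R_z(\bar p_t)\big)+\tfrac1{32}\,\mathbb E\,\#\{t\le n/2:\ p_t\ge\tfrac34,\ M_t\le\tfrac1{12}\}.$$

*Proof.* If $v_t<1$, agent $t$ pays at most $\bar p_t\mathbf 1[v_t\ge\bar p_t]$. The event $v_t=1$ has probability $\frac14$, independently of $z$, the past and $\bar p_t$. On this event she can secure expected utility $\mathbb E[1-\bar p_t\mid H_t]$ by ordering at once. Her payment is at most one minus her utility. Together, these bounds show that agent $t$ pays at most $\mathbb E[R_z(\bar p_t)]$ in expectation.

Now let $t\le n/2$, $p_t\ge\frac34$ and $M_t\le\frac1{12}$. If $v_t=1$, she can instead imitate the extra agent. Until she is served, the market then evolves as if her value were $0$. The event $v_t=0$ has probability at least $\frac13$, independently of $z$ and the past. So this plan fails with probability $\Pr[\mathcal A\mid H_t,v_t=0]\le3M_t\le\frac14$.

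Her equilibrium utility is thus at least $\frac38$, and her expected payment is at most $\frac58$. Since $\bar p_t\ge\frac34$, this improves the previous bound by $\frac14\cdot\frac18$. ∎

*Proof of the lower bound in Theorem 1.3.* Suppose that the regret is at most $10^{-4}\epsilon n$. Write $\Pr_z$ for probability conditional on $z$.

*The seller is likely to offer a low price late.* By Claim 6.1 and Markov's inequality, with $\Pr_0$-probability at least $0.9995$ at most $n/4$ rounds are not cheap. In that case each half of the horizon has at least $n/4$ cheap rounds.

Consider a round in the second half with $p_t\le\frac12$, with $\kappa$ items on offer and $o$ orders from earlier arrivals. It is cheap with probability $\min(1,\frac{\kappa}{o+1})$. The extra agent succeeds with probability at least $\min(1,\frac\kappa{o+2})$, which is at least half as large. Hence the expected number of cheap rounds in the second half, up to her first success, is at most $2$. It follows that
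$$\Pr[\mathcal A]\le0.005+0.0005+8/n\le0.006 .$$

*The seller rarely explores.* Since $(M_t)$ is a nonnegative martingale, Doob's inequality gives $\Pr[\max_tM_t>\frac1{12}]\le0.072$. Let $X$ be the number of rounds $t\le n/2$ with $p_t\ge\frac34$. By Claim 6.1 and Markov's inequality,
$$\Pr[X>\epsilon n]\le0.072+0.0032 .$$
Let $\mathcal B$ be the event that $X\le\epsilon n$ and the first half has at least $n/4$ cheap rounds. We have shown that $\Pr_0[\mathcal B]\ge0.9$.

*The seller misses the bump.* Extend the public history by all priorities, all orders, and the identities and private coins of the agents with value $1$. Stop this transcript after round $n/2$, or just before the orders in the round where the number of prices $p_t\ge\frac34$ first exceeds $\epsilon n$. The stopped transcript determines $\mathcal B$.

The only entry whose conditional law depends on $z$ is the order of a new arrival with value below $1$. She orders if $v>p_t$ and does not if $v<p_t$. So its laws under $F_0$ and $F_z$ differ only if $p_t\in[u_{z-1},u_z]$. In that case the order probabilities differ by $O(\epsilon)$. Both lie in $[\frac1{21},\frac19]$, where the lower bound comes from the atom of mass $\frac1{28}$ at $\frac78$. Such a round contributes $O(\epsilon^2)$ to the Kullback–Leibler divergence.

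Each price lies in at most two of these intervals. By the chain rule, the divergence of the stopped transcript under $\Pr_0$ from that under $\Pr_z$, averaged over $z\ne0$, is
$$O(\epsilon^2\cdot\epsilon n/K)=O(C_1^{-4}).$$
For large $C_1$, Pinsker's and Jensen's inequalities give $\Pr[\mathcal B\mid z\ne0]\ge\frac12$.

When $z\neq0$, each cheap round loses at least $\epsilon$. By Claim 6.1, the regret is at least $0.005\cdot\frac12\cdot\epsilon n/4>10^{-4}\epsilon n$, a contradiction. Hence the regret is $\Omega(\epsilon n)=\Omega(n^{3/4})$. ∎

## 7 Conclusions and open questions

A seller who can commit to a randomized pricing rule can learn demand from arbitrarily patient buyers. She needs no bids and no identities. Private discount factors cost only logarithmic factors, even when they depend on values. Deadlines that depend on values raise the optimal exponent from $2/3$ to $3/4$.

One combination remains unsettled. For regular distributions with arbitrary deadlines, Lemma 5.1(b) gives $\tilde O(k^{2/3})$, and we do not know whether this is tight. For irregular distributions, it is also open whether one can compete with the two-price benchmark of [BKS18] when agents can wait.

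The sieve relies on exponential discounting, and on agents who respond to inverse-polynomial differences in utility. It would be useful to know the optimal rates for other time preferences, and for agents who only approximately optimize. Finally, our seller must be able to carry out a small threat to stop selling. We do not know what can be learned without such commitment.
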